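# Coercivity, well-posedness and the need for hybrid steps in Proximal Point methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Proximal Point method in a Hilbert space, with bounded regularization parameters, any constant relative error tolerance $\sigma\in(0,1)$, and no hybrid step. For a closed convex function with a nonempty bounded set of minimizers, all sequences of iterates are bounded if and only if the function is coercive. If the minimizer is unique, they all converge strongly if and only if the problem is well-posed in the sense of Tikhonov.

The second result follows from a tracing theorem for maximal monotone operators. Suppose that the set of zeroes is affine or boundedly compact, and that some bounded sequence of approximate zeroes stays away from it. Then, from suitable starting points, the iterates can follow asymptotically any 1-Lipschitz curve which issues from a given zero and along which the residual decays fast enough.

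**Keywords:** proximal point method, relative error, hybrid steps, coercivity, well-posedness.

## 1 Introduction

The Proximal Point method of Martinet and Rockafellar [11, 13] looks for a zero of a maximal monotone operator $T$ on a real Hilbert space $H$. Throughout, $S=T^{-1}(0)$ is nonempty and $\{\lambda_k\}$ is an arbitrary bounded sequence of positive numbers. The exact iteration is

$$z^{k+1}=P_k(z^k),\qquad P_k=(I+\lambda_k^{-1}T)^{-1}. \tag{1}$$

Solodov and Svaiter [14, 15] showed that one may instead fix $\sigma\in(0,1)$ and accept any pair $(\tilde z^k,v^k)$ with

$$v^k\in T(\tilde z^k),\qquad v^k+\lambda_k(\tilde z^k-z^k)=e^k,\qquad \|e^k\|\le\sigma\lambda_k\|\tilde z^k-z^k\|, \tag{2}$$

provided that a *hybrid step* follows. This is either the projection of $z^k$ onto the hyperplane through $\tilde z^k$ with normal $v^k$, or the extragradient step

$$z^{k+1}=z^k-\lambda_k^{-1}v^k. \tag{3}$$

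With either choice, $\{z^k\}$ converges weakly to a zero of $T$.

We are concerned with the method that omits the hybrid step and sets $z^{k+1}=\tilde z^k$:

$$v^k\in T(z^{k+1}),\qquad v^k+\lambda_k(z^{k+1}-z^k)=e^k,\qquad \|e^k\|\le\sigma\lambda_k\|z^{k+1}-z^k\|. \tag{4}$$

We call (4) a *step with tolerance* $\sigma$, and a sequence made of such steps a *$\sigma$-orbit*.

Uncorrected iterations are known to converge when the tolerances are summable [13] or square summable [8]. With a constant tolerance, there are convergence results for minimization in $\mathbb R^n$ under a Kurdyka–Łojasiewicz inequality [1] or a growth condition [5].

The negative results concern particular examples. A rotation of the plane has unbounded orbits [14]. Gárciga Otero, Iusem and Svaiter [4] obtained unbounded orbits for a subdifferential by adding a free variable to Güler's function [6], for which (1) does not converge strongly. Further functions of Güler's type appear in [2]. The examples of [14] and [4] are still the reason given for using hybrid steps; see [10, Remark 2]. They do not say which problems need these steps. So we ask, for $T=\partial g$ with $g$ proper, closed and convex:

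1.) For which $g$ are all $\sigma$-orbits bounded?

2.) For which $g$ do all $\sigma$-orbits converge strongly?

Every $\sigma$-orbit is a minimizing sequence. Hence the first property holds if $g$ is *coercive*, i.e. has bounded sublevel sets. The second holds if $g$ is *Tikhonov well-posed*, i.e. has a unique minimizer to which all minimizing sequences converge strongly.

We prove that these conditions are also necessary: the first when $S$ is bounded (Corollary 1), and the second when $S$ is a singleton (Corollary 3). Neither answer depends on $\sigma$ or $\{\lambda_k\}$. For a solvable linear least squares problem, all $\sigma$-orbits are bounded exactly when the operator has closed range (Corollary 4). For instance, $g(x)=\sum_n x_n^2/n$ on $\ell^2$ has $\sigma$-orbits tending to infinity from every nonzero point, although (1) always converges strongly for this function. The underlying results, Theorems 1 and 2, hold for maximal monotone operators. To our knowledge they are new even for linear ones.

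We take from [4] the observation that a long trajectory permits a large total error, which can be spent on a drift. There, the length is supplied by Güler's example. In our setting the exact trajectory may be short, so the errors must create the length themselves.

To do so, we spread an error of norm $\varepsilon$ over $N$ orthonormal directions which the method removes at widely separated times. Their removal takes a path of length about $\varepsilon\sqrt N$, an effect familiar from lower bounds on the length of gradient curves [7]. That path permits new errors of total size about $\sigma\varepsilon\sqrt N$. For $N$ of order $\sigma^{-2}$ the process sustains itself. The main work is to carry this out for a nonlinear operator while keeping the iterates near a prescribed curve.

## 2 Preparing the constructions

Put

$$J=(I+T)^{-1},\qquad r(x)=\|x-J(x)\|,\qquad \Lambda=1+\sup_k\lambda_k.$$

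Resolvents and their complements $I-J$, $I-P_k$ are nonexpansive. Thus the *residual* $r$ is 1-Lipschitz, and it vanishes exactly on $S$. If $0\in S$, then $\|P_k(x)\|\le\|x\|$ and $\|P_k(x)-x\|\le\|x\|$.

All our orbits will have the form $z^{k+1}=P_k(z^k+d^k)$, and we always write

$$\delta_k=\|P_k(z^k)-z^k\|,\qquad u^k=z^{k+1}-z^k-d^k.$$

**Proposition 1.**

*i) We have $r(z^k)\le\Lambda\delta_k$. If $\|d^k\|\le\kappa\delta_k$ with $\kappa<1/2$, then $z^{k+1}=P_k(z^k+d^k)$ is a step with tolerance $2\kappa$, and both $\|z^{k+1}-z^k\|$ and $\|u^k\|$ lie in $[\delta_k/2,2\delta_k]$.*

*ii) Let $\lambda>0$ and $x^+=(I+\lambda^{-1}T)^{-1}(x)$. For all $p\in H$,*

$$\langle x^+-x,\,p-x^+\rangle\ge-r(p)\left(\|x^+-x\|+\lambda^{-1}\|p-x^+\|\right). \tag{5}$$

*iii) If $r(p),r(q)\le\varepsilon$, then $r\le2\varepsilon+\sqrt{\varepsilon\|p-q\|}$ on the segment $[p,q]$.*

*iv) If $x_n\rightharpoonup x$ and $r(x_n)\to0$, then $x\in S$. Consequently, if $a\in H$ and $h>\sup\{|\langle a,s\rangle|:s\in S,\ \|s\|\le R\}$, then $r$ has a positive lower bound on $\{x:\|x\|\le R,\ |\langle a,x\rangle|\ge h\}$.*

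*Proof.* (i) If $v\in T(x)$, then $x=J(x+v)$, so $r(x)\le\|v\|$. Hence $r(P_k(z^k))\le\lambda_k\delta_k$ and $r(z^k)\le\Lambda\delta_k$. Both $z^{k+1}-z^k$ and $u^k$ are within $\|d^k\|$ of $P_k(z^k)-z^k$, which gives the bounds on their norms. Now (4) holds with $v^k=-\lambda_ku^k$, $e^k=\lambda_kd^k$ and tolerance $2\kappa$.

(ii) Let $w=p-J(p)$, so that $w\in T(p-w)$. Monotonicity gives $\langle w+\lambda(x^+-x),\,p-w-x^+\rangle\ge0$. Expand and apply the Cauchy–Schwarz inequality.

(iii) For $x\in[p,q]$, take the corresponding convex combination of the inequalities (5) for $p$ and $q$, with $\lambda=1$. This gives $r(x)^2\le\varepsilon(2r(x)+\|p-q\|)$, and the bound follows.

(iv) We have $x_n-J(x_n)\in T(J(x_n))$ and $J(x_n)\rightharpoonup x$, and the graph of $T$ is sequentially weak-strong closed. The second statement follows by weak compactness of balls. □

The next proposition records standard facts about the optimization case.

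**Proposition 2.** *Let $T=\partial g$ and $g^*=\min g$. Then $r(x)^2\le g(x)-g^*$ for all $x$, and $g(z^k)\to g^*$ for every $\sigma$-orbit.*

*Proof.* The first claim follows from the subgradient inequality at $J(x)$.

Put $\Delta_k=\|z^{k+1}-z^k\|$. By (4), for $k\ge1$,

$$g(z^k)-g(z^{k+1})\ge\langle v^k,z^k-z^{k+1}\rangle\ge(1-\sigma)\lambda_k\Delta_k^2.$$

So $g(z^k)$ is nonincreasing and $\sum\lambda_k\Delta_k^2<\infty$. Fix $s\in S$ and let $D_k=1+\|z^0-s\|+\sum_{l\le k}\Delta_l$. Then

$$g(z^{k+1})-g^*\le\|v^k\|D_k\le2\lambda_k\Delta_kD_k.$$

Suppose the left side has a positive limit. Then $\sum\Delta_k/D_k<\infty$, so $\{D_k\}$ is bounded by the Abel–Dini theorem. But then $\lambda_k\Delta_kD_k\to0$, a contradiction. □

Both constructions use two further elementary facts. First, by the Gram–Schmidt process, a weakly null sequence of unit vectors has a subsequence which differs from an orthonormal sequence in its span by terms tending to zero in norm. Second, for $\eta\in(0,1)$, the numbers

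$$N=\lceil13/\eta\rceil^2,\qquad\beta=\eta/\sqrt N \tag{6}$$

satisfy

$$\beta(N-1)\ge12,\qquad\eta^2/14\le\beta\le1. \tag{7}$$

## 3 Answering the question on boundedness

**Theorem 1.** *Assume that $S$ is bounded and that there are points $q_n$ with $r(q_n)\to0$ and $\|q_n\|\to\infty$. Let $\sigma\in(0,1)$. Then every $z^0$ with*

$$\operatorname{dist}(z^0,S)>2000\,\sigma^{-2}\operatorname{diam}S$$

*is the starting point of a $\sigma$-orbit with $\|z^k\|\to\infty$.*

*Proof.* Translate so that $0\in S$. Apply (5) with $p=q_n$ and divide by $\|q_n\|$. The vectors $a_n=q_n/\|q_n\|$ then satisfy

$$\liminf_{n\to\infty}\ \inf_{\|x\|\le R}\langle P_k(x)-x,a_n\rangle\ge0\qquad\text{for all }k\text{ and }R. \tag{8}$$

Let $a$ be the weak limit of a subsequence of $\{a_n\}$. For $t>0$ put $u=P_0(ta)-ta$. By (5) with $p=0$, and by (8), $\|u\|^2\le-t\langle u,a\rangle\le0$. Thus $ta\in S$ for all $t>0$, and so $a=0$. Hence $a_n\rightharpoonup0$, and we may replace $\{a_n\}$ by an orthonormal sequence which still satisfies (8).

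Take $\eta=\sigma/2$, and $N,\beta$ as in (6). Define

$$\ell_0=\frac{\|z^0\|}4,\qquad h=\frac{\beta\ell_0}{10},\qquad\ell_i=2^{i/N}h\ \ (i\ge1),\qquad R_i=\|z^0\|+\sum_{j=0}^i\ell_j.$$

By (7), $2\ell_i\ge2h\ge\sigma^2\|z^0\|/1120>\operatorname{diam}S$ for all $i\geq 0$.

Before defining the orbit, we choose indices $0=k_0<k_1<\cdots$ and unit vectors $c_i$, beginning with $c_0=z^0/\|z^0\|$. Given $k_i$ and $c_i$, Proposition 1(iv) provides $\nu_i>0$ such that

$$\|x\|\le R_i,\quad\langle x,c_i\rangle\ge2\ell_i\quad\Longrightarrow\quad r(x)\ge\nu_i. \tag{9}$$

Set $k_{i+1}=k_i+\lceil\Lambda\ell_i/\nu_i\rceil$. For $i\ge1$, once $k_i$ is known, use (8) to choose as $c_i$ a term of $\{a_n\}$, not chosen before, such that

$$|\langle z^0,c_i\rangle|\le h,\qquad\langle P_k(x)-x,c_i\rangle\ge-h/k_i\quad(k<k_i,\ \|x\|\le R_i). \tag{10}$$

Call $\{k:k_i\le k<k_{i+1}\}$ the *$i$-th block*. For $k$ in this block, define

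$$\tau_k=\min\Big\{\delta_k,\ \ell_i-\sum_{l=k_i}^{k-1}\tau_l\Big\},\qquad d^k=\beta\tau_k\sum_{j=i+1}^{i+N}c_j,\qquad z^{k+1}=P_k(z^k+d^k).$$

Since $\|d^k\|=\eta\tau_k\le\eta\delta_k$, this is a $\sigma$-orbit. The $\tau_k$ of block $i$ add up to at most $\ell_i$, so $z^k$ and $z^k+d^k$ have norm at most $R_i$ for $k<k_{i+1}$. As $z^{k+1}-z^k=d^k+u^k$, (10) gives

$$\langle z^k,c_i\rangle\ge-2h+\sum_{l<k}\langle d^l,c_i\rangle\qquad(i\ge1,\ k\le k_i). \tag{11}$$

All terms of this sum are nonnegative.

We show by induction that

$$\langle z^{k_i},c_i\rangle\ge4\ell_i\qquad\text{and}\qquad\sum_{k=k_i}^{k_{i+1}-1}\tau_k=\ell_i. \tag{12}$$

The inequality implies the equality. Indeed, if the equality fails, the $\delta_k$ of block $i$ add up to less than $\ell_i$. Throughout the block we then have $\|z^k-z^{k_i}\|\le2\ell_i$, hence $\langle z^k,c_i\rangle\ge2\ell_i$, hence $\delta_k\ge\nu_i/\Lambda$ by (9). By the choice of $k_{i+1}$, these $\delta_k$ add up to at least $\ell_i$, a contradiction.

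The inequality holds for $i=0$ by definition. Suppose (12) holds for all indices below $i$. If $1\le i\le N$, block $0$ contributes $\beta\ell_0=10h\ge4\ell_i+2h$ to the sum in (11). If $i>N$, blocks $i-N,\dots,i-2$ contribute at least

$$\beta(N-1)\ell_i/2\ge6\ell_i\ge4\ell_i+2h.$$

This proves (12).

The last estimate does not use block $i-1$. Therefore $\|z^k\|\ge\langle z^k,c_i\rangle\ge4\ell_i$ whenever $i>N$ and $k_{i-1}\le k\le k_i$. Since $\ell_i\to\infty$, the proof is complete. □

**Corollary 1.** *Let $g$ be proper, closed and convex, with a nonempty bounded set of minimizers, and let $\sigma\in(0,1)$. All $\sigma$-orbits of $\partial g$ are bounded if and only if $g$ is coercive. If $g$ is not coercive and its minimizer is unique, then every other point starts a $\sigma$-orbit with $\|z^k\|\to\infty$.*

*Proof.* Sufficiency follows from Proposition 2. Conversely, assume $0\in S$, and let $\{g(x_n)\}$ be bounded with $\|x_n\|\to\infty$. By convexity, the points $q_n=x_n/\|x_n\|^{1/2}$ form a minimizing sequence. So $r(q_n)\to0$, and Theorem 1 applies. □

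## 4 Answering the question on strong convergence

We call $T$ *ill-posed* if there is a bounded sequence $\{q_n\}$ with

$$r(q_n)\to0,\qquad\inf_n\operatorname{dist}(q_n,S)>0.$$

See [9] for well-posedness notions of this kind. We say that $S$ is *boundedly compact* if its bounded subsets are relatively compact in norm. This covers compact and finite-dimensional solution sets.

**Proposition 3.** *Let $T$ be ill-posed, with $S$ affine or boundedly compact. There exist $\bar z\in S$, $\rho\in(0,1]$ and an orthonormal sequence $\{a_n\}$ such that*

$$r(\bar z+\rho a_n)\to0,\qquad\langle a_n,\cdot\rangle\to0\ \text{ uniformly on bounded subsets of }S. \tag{13}$$

*If $S$ is affine, the same $\rho$ and $\{a_n\}$ serve for every $\bar z\in S$, and each set $P_k^{-1}(S)$ has empty interior.*

*Proof.* Along a subsequence, $q_n\rightharpoonup\bar z\in S$ and $\|q_n-\bar z\|\to\rho>0$. Orthonormalizing a further subsequence of $\{q_n-\bar z\}$ gives $\{a_n\}$ with $r(\bar z+\rho a_n)\to0$. By Proposition 1(iii), we may replace $\rho$ by $\min\{\rho,1\}$. A weakly null sequence tends to zero uniformly on compact sets, which settles the boundedly compact case.

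In the affine case, translate so that $S$ is a subspace. Since $\langle v,x-s\rangle\ge0$ for all $v\in T(x)$ and $s\in S$, the range of $T$ lies in $S^\perp$. By maximality, $T$ is invariant under translations by elements of $S$, and therefore so is $r$. We may thus take $q_n\in S^\perp$ above. Then $\bar z=0$ and $a_n\in S^\perp$, and (13) holds at every point of $S$.

Finally, suppose $P_k^{-1}(S)$ contains the closed ball with center $x$ and radius $t>0$. Put $x_n=x+ta_n$. Both $a_n$ and $P_k(x_n)-x_n$ are orthogonal to $P_k(x_n)\in S$, so

$$\langle P_k(x_n)-x_n,\ \rho a_n-P_k(x_n)\rangle=-\rho\langle x_n,a_n\rangle\to-\rho t.$$

This contradicts (5), because $r(\rho a_n)\to0$. □

Property (8) is no longer available, so the resolvents may reduce a coordinate long before we want them to. The next proposition overcomes this. Near a slightly shrunken curve of approximate zeroes, the loss at each step is essentially a small multiple of $\delta_k$, and the error can replace it.

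**Proposition 4.** *Assume that $0\in S$, and that $\rho\in(0,1]$ and an orthonormal sequence $\{a_n\}$ satisfy (13) with $\bar z=0$. Let $\eta\in(0,1/6)$, $\theta\in(0,1)$, $L>0$, and $\alpha=\eta^2\theta\rho/200$. For every integer $K\ge0$ and every $\mu>0$, there exist an integer $K'$ and numbers $\mu',\varepsilon>0$ with the following property.*

*Let $b:[0,1]\to H$ be 2-Lipschitz, with values in*

$$(1-\theta)\operatorname{conv}\{p:\|p\|\le L,\ r(p)\le\varepsilon\}.$$

*Let $k_0\le K$, and let $z^{k_0}$ satisfy $r(z^{k_0})\ge\mu$ and $\|z^{k_0}-b(0)\|\le\alpha$. Then there are $k'\in(k_0,K']$, iterates $z^{k_0+1},\dots,z^{k'}$ obtained by steps with tolerance $6\eta$, and numbers $0=t_{k_0}\le\dots\le t_{k'}=1$ with increments at most $\eta$, such that*

$$\|z^k-b(t_k)\|\le2\alpha\quad(k_0\le k\le k'),\qquad\|z^{k'}-b(1)\|\le\alpha/8,\qquad r(z^{k'})\ge\mu'.$$

*Proof.* **Step 1: the constants.** Take $N,\beta$ as in (6), and $R=L+2$. By (7),

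$$2\alpha+\frac{4\alpha}{\theta\rho}\le\frac{6\eta^2}{200}\le\frac\beta2. \tag{14}$$

Choose $h>0$, and then positive numbers $\omega_0,\omega_1,\dots$, such that

$$12\Lambda h\le\beta\mu,\qquad10N\beta h\le\frac{\alpha^2}{200},\qquad\sum_{k=0}^\infty\omega_k\le\min\Big\{\frac{\alpha^2}{400},\ \theta\rho h\Big\}. \tag{15}$$

For an integer $l\geq 1$, let $G_l$ be the set of points $p$ satisfying

$$\langle P_k(x)-x,\ p-P_k(x)\rangle\ge-\omega_k\qquad\text{for all }k<l,\ \|x\|\le R. \tag{16}$$

These sets are convex and decrease with $l$. By (5), $G_l$ contains $0$, as well as every $p$ with $\|p\|\le R$ and $r(p)$ below a positive threshold depending on $l$.

Put $k_1=K+1$. Given $k_j$ with $j\ge1$, use (13) to choose a set $A_j$ of $\lceil4\alpha^2/h^2\rceil$ terms of $\{a_n\}$, disjoint from the earlier sets, such that

$$\rho a\in G_{k_j},\qquad\sup\{|\langle a,s\rangle|:s\in S,\ \|s\|\le R\}<h\qquad(a\in A_j).$$

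By Proposition 1(iv), there is $\nu_j>0$ such that

$$a\in A_j,\quad\|x\|\le R,\quad|\langle a,x\rangle|\ge h\quad\Longrightarrow\quad r(x)\ge\nu_j. \tag{17}$$

Set $k_{j+1}=k_j+\lceil\Lambda h/\nu_j\rceil$ and continue. Finally, let

$$M=\lceil2/(\eta h)\rceil,\qquad K'=k_M,\qquad\mu'=\min\{\nu_1,\dots,\nu_M\},$$

and take $\varepsilon\in(0,\mu')$ so small that $\{p:\|p\|\le L,\ r(p)\le\varepsilon\}\subset G_{K'}$. None of these choices depends on $b$, $k_0$ or $z^{k_0}$.

Now let $b$, $k_0$ and $z^{k_0}$ be given. By convexity and (17), for all $t$,

$$b(t)\in G_{K'},\qquad b(t)+\theta\rho a\in G_{\min\{k_j,K'\}}\quad(a\in A_j), \tag{18}$$

$$|\langle a,b(t)\rangle|\le h\qquad(a\in A_j,\ j\le M). \tag{19}$$

**Step 2: the iterates.** As before, block $i$ is $\{k:k_i\le k<k_{i+1}\}$. Put $t_{k_0}=0$ and write $y^k=z^k-b(t_k)$.

For $j\ge1$, let $m_j=k_{\max\{j-N,0\}}$. When the iteration reaches index $m_j$, select $c_j\in A_j$ minimizing $|\langle y^{m_j},c_j\rangle|$. From then on, write $\xi_j^k=\langle y^k,c_j\rangle$. For $k$ in block $i$, define

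$$\begin{aligned}
E_k&=\{j:\ i<j\le i+N,\ \ \xi_j^k\le5h+\beta\delta_k\},\qquad w^k=\beta\delta_k\sum_{j\in E_k}c_j,\\
t_{k+1}&=\min\{1,\ t_k+\eta\delta_k/2\},\\
d^k&=\big(b(t_{k+1})-b(t_k)\big)-\delta_ky^k+w^k,\qquad z^{k+1}=P_k(z^k+d^k).
\end{aligned}$$

The three terms of $d^k$ move the iterate along the curve, pull it toward the curve, and replenish the next $N$ coordinates. We stop at the first index $k'$ with $t_{k'}=1$ or $k'=K'$. Note that

$$y^{k+1}=(1-\delta_k)y^k+w^k+u^k. \tag{20}$$

**Step 3: the iterates stay near the curve.** We claim that, for $k_0\le k\le k'$,

$$\|y^k\|^2\le\alpha^2\exp(-2t_k/\eta)+10N\beta h+2\sum_{l<k}\omega_l. \tag{21}$$

By (15), the last two terms add up to at most $\alpha^2/100$. So (21) implies $\|y^k\|\le2\alpha$ and $\|z^k\|\le L+1$.

The claim holds at $k_0$. Assume it at some $k<k'$. Applying (16) with $x=z^k$ and $p=b(t_k)$ gives $\delta_k^2\le2\alpha\delta_k+\omega_k$, whence $\delta_k\le3\alpha\le1$. In particular, $t_{k+1}-t_k\le\eta$. Also $\|w^k\|\le\eta\delta_k$, so

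$$\|d^k\|\le(2\eta+2\alpha)\delta_k\le3\eta\delta_k.$$

Hence the step has tolerance $6\eta$, we have $\delta_k/2\le\|u^k\|\le2\delta_k$, and $\|z^k+d^k\|\le R$.

Next, (16) with $x=z^k+d^k$ and $p=b(t_{k+1})$ gives $\langle u^k,y^{k+1}\rangle\le\omega_k$. The definition of $E_k$ gives $\langle y^k,w^k\rangle\le5N\beta h\delta_k+\eta^2\delta_k^2$. By (20),

$$\begin{aligned}
\|y^{k+1}\|^2&=\|(1-\delta_k)y^k+w^k\|^2-\|u^k\|^2+2\langle u^k,y^{k+1}\rangle\\
&\le(1-\delta_k)\|y^k\|^2+10N\beta h\delta_k+\left(3\eta^2-\tfrac14\right)\delta_k^2+2\omega_k.
\end{aligned}$$

Here $3\eta^2<1/4$ and $1-\delta_k\le\exp(-2(t_{k+1}-t_k)/\eta)$. Thus (21) holds at $k+1$.

**Step 4: the coordinates are replenished.** Let $m_j\le k<\min\{k_j,k'\}$. Then $k$ lies in a block $i$ with $i<j\le i+N$. By (18), we may apply (16) with $x=z^k+d^k$ and $p=b(t_{k+1})+\theta\rho c_j$. This gives

$$\theta\rho\langle u^k,c_j\rangle\ge\langle u^k,y^{k+1}\rangle-\omega_k\ge-4\alpha\delta_k-\omega_k.$$

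Together with (20) and (14), it yields

$$\xi_j^{k+1}\ge\xi_j^k+\langle w^k,c_j\rangle-\frac{\beta\delta_k}2-\frac{\omega_k}{\theta\rho}\ge\min\Big\{5h,\ \xi_j^k+\frac{\beta\delta_k}2\Big\}-\frac{\omega_k}{\theta\rho}.$$

For the second inequality, consider the cases $j\in E_k$ and $j\notin E_k$ separately.

By Bessel's inequality and the size of $A_j$, we have $|\xi_j^{m_j}|\le h$. Iterating the last display and using (15), we obtain

$$\xi_j^k\ge\min\Big\{5h,\ -h+\frac\beta2\sum_{l=m_j}^{k-1}\delta_l\Big\}-h\qquad\big(m_j\le k\le\min\{k_j,k'\}\big).$$

For these $k$, and for $j\le M$, it follows from (19) that

$$\beta\sum_{l=m_j}^{k-1}\delta_l\ge12h\quad\Longrightarrow\quad\langle z^k,c_j\rangle\ge3h. \tag{22}$$

**Step 5: the end of the curve is reached.** We prove two statements by simultaneous induction.

(a) If $k_{i+1}\le k'$, the $\delta_k$ of block $i$ add up to at least $h$.

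(b) If $1\le j\le M$ and $k_{j-1}<k\le\min\{k_j,k'\}$, then $\langle z^k,c_j\rangle\ge3h$.

We have $\beta\delta_{k_0}\ge\beta\mu/\Lambda\ge12h$. This gives (a) for $i=0$ and, by (22), it gives (b) for $j\le N$. For $j>N$, statement (b) follows from (22), (7), and (a) for the blocks $j-N,\dots,j-2$.

For $i\ge1$, statement (a) follows from (b) with $j=i$ and $k=k_i$. Indeed, suppose the sum were less than $h$. Throughout block $i$ we would have $\|z^k-z^{k_i}\|\le2h$, hence $\langle z^k,c_i\rangle\ge h$, hence $\delta_k\ge\nu_i/\Lambda$ by (17). This contradicts the choice of $k_{i+1}$, and the induction is complete.

If $t_{k'}<1$, then $k'=k_M$, and (a) gives $t_{k'}\ge\eta hM/2\ge1$, which is absurd. So $t_{k'}=1$, and (21) gives

$$\|y^{k'}\|^2\le\alpha^2\big(\exp(-12)+1/100\big)\le\alpha^2/64.$$

Finally, $k_{j-1}<k'\le k_j$ for some $1\le j\le M$. By (b) and (17), $r(z^{k'})\ge\mu'$. □

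We can now prove the tracing theorem.

**Theorem 2.** *Let $T$ be ill-posed, with $S$ affine or boundedly compact. Fix $\sigma\in(0,1)$ and $s\in S$. There is a nonempty open set $U\subset H\setminus S$, equal to $H\setminus S$ when $S$ is affine, such that for each $z^0\in U$ there are positive numbers $\varepsilon_1,\varepsilon_2,\dots$ with the following property.*

*Let $\gamma:[0,\infty)\to H$ be any 1-Lipschitz curve with*

$$\gamma(0)=s,\qquad r(\gamma(t))\le\varepsilon_m\quad\text{for }t\in[m-1,m],\ m\ge1. \tag{23}$$

*Then there are a $\sigma$-orbit starting at $z^0$ and a nondecreasing sequence $t_k\to\infty$ such that*

$$t_{k+1}-t_k\to0,\qquad\|z^k-\gamma(t_k)\|\to0.$$

*Moreover, the steps of this orbit have tolerances tending to zero.*

*Proof.* Take $\bar z$, $\rho$ and $\{a_n\}$ from Proposition 3. For $m\ge1$, put

$$\eta_m=2^{-m}\sigma/6,\qquad\theta_m=2^{-m},\qquad\alpha_m=\eta_m^2\theta_m\rho/200,$$

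so that $\alpha_{m+1}=\alpha_m/8$. We first reach an iterate $z^{K_1}$ with

$$z^{K_1}\notin S,\qquad\|z^{K_1}-\bar z\|\le\alpha_1. \tag{24}$$

If $S$ is not affine, let $U=\{z\notin S:\|z-\bar z\|<\alpha_1\}$ and $K_1=0$. By (13), $U$ contains $\bar z+\alpha_1a_n/2$ for large $n$.

If $S$ is affine, assume that it is a subspace, and let $z^0\notin S$. Given $z^k\notin S$, we have $0<\delta_k\le\|z^k\|$. Since $P_k^{-1}(S)$ has empty interior, we can choose $d^k$ with

$$\Big\|d^k+\frac{\sigma\delta_k}4\frac{z^k}{\|z^k\|}\Big\|\le\frac{\sigma\delta_k}8,\qquad z^{k+1}=P_k(z^k+d^k)\notin S.$$

These steps have tolerance $\sigma$, and $\|z^{k+1}\|\le\|z^k\|-\sigma\delta_k/8$. Hence $\sum\delta_k<\infty$, and by Proposition 1(i) the sequence converges strongly to a point of $S$. Proposition 3 allows us to take this point as $\bar z$. We stop the sequence at an index $K_1$ for which (24) holds.

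In both cases, translate so that $\bar z=0$, and suppose for the moment that $s=0$. Put $\mu_1=r(z^{K_1})>0$. For $m=1,2,\dots$, apply Proposition 4 with

$$(\eta,\theta,L,K,\mu)=(\eta_m,\theta_m,m,K_m,\mu_m),$$

and call its output $(K_{m+1},\mu_{m+1},\varepsilon_m)$. This defines $\{\varepsilon_m\}$ without reference to $\gamma$.

Given $\gamma$ as in (23), let $b(t)=(1-2^{-t})\gamma(t)$. Since $\|\gamma(t)\|\le t$ and $t2^{-t}\le1$, the curve $b$ is 2-Lipschitz. For $t\in[m-1,m]$, the point $b(t)$ lies on the segment $(1-\theta_m)[0,\gamma(t)]$. So Proposition 4 applies to the restriction of $b$ to $[m-1,m]$.

Its hypotheses on the initial iterate hold for $m=1$ by (24). Its conclusions for $m$ are exactly these hypotheses for $m+1$. We concatenate the pieces, putting $t_k=0$ for $k\le K_1$. On the $m$-th piece, the tolerance is $2^{-m}\sigma$, the increments of $t_k$ are at most $\eta_m$, and

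$$\|z^k-\gamma(t_k)\|\le2\alpha_m+t_k2^{-t_k}.$$

This proves the theorem when $s=\bar z$.

For any other $s$, precede $\gamma$ by the segment $[\bar z,s]\subset S$, traversed in an integer time $m_0\ge\|s-\bar z\|$. Then replace $\varepsilon_m$ by $\varepsilon_{m+m_0}$ and $t_k$ by $\max\{t_k-m_0,0\}$. □

**Corollary 2.** *Under the assumptions of Theorem 2, let $z^0\in U$. Each of the following occurs for some $\sigma$-orbit starting at $z^0$.*

*i) Given any bounded sequence $\{p_n\}$ with $r(p_n)\to0$, there are subsequences with $\|z^{k_j}-p_{n_j}\|\to0$.*

*ii) The orbit converges weakly to a zero of $T$, but $\liminf_k\operatorname{dist}(z^k,S)>0$.*

*iii) If $S$ is not a singleton, the orbit is bounded and has no weak limit.*

*iv) If $S$ is separable, every point of $S$ is a strong cluster point of the orbit.*

*v) If $S$ contains a ray, $\|z^k\|\to\infty$.*

*Proof.* (i) Take a positive integer $D\ge\operatorname{diam}(\{s\}\cup\{p_n\})$. Choose $n_1<n_2<\cdots$ with

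$$2r(p_{n_j})+\sqrt{D\,r(p_{n_j})}\le\min\{\varepsilon_m:m\le(j+1)D\}.$$

Let $\gamma$ be piecewise affine, with nodes $\gamma(0)=s$ and $\gamma(jD)=p_{n_j}$. It satisfies (23) by Proposition 1(iii). Since $t_k\to\infty$ and $t_{k+1}-t_k\to0$, we can choose $k_j$ with $t_{k_j}-jD\to0$.

(ii) Use the same curve with $p_n=\bar z+\rho a_n$. Then $\gamma(t)\rightharpoonup\bar z$. For $t\in[jD,(j+1)D]$, the inner product of $\gamma(t)-\bar z$ with one of $a_{n_j}$, $a_{n_{j+1}}$ is at least $\rho/2$. By (13), $\liminf_{t\to\infty}\operatorname{dist}(\gamma(t),S)\ge\rho/2$.

(iii)–(v) Every 1-Lipschitz curve in the convex set $S$ which starts at $s$ satisfies (23). Take, respectively, one that oscillates between two points, one that visits each point of a countable dense subset infinitely often, and one that ends along a ray. □

**Corollary 3.** *Let $g$ be proper, closed and convex, with a nonempty compact or affine set of minimizers $S$, and let $\sigma\in(0,1)$. Then $\operatorname{dist}(z^k,S)\to0$ for all $\sigma$-orbits of $\partial g$ if and only if $\operatorname{dist}(x_n,S)\to0$ for all minimizing sequences.*

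*In particular, if the minimizer is unique, all $\sigma$-orbits converge strongly if and only if $g$ is Tikhonov well-posed. When it is not, every nonoptimal point starts a $\sigma$-orbit which converges weakly and not strongly.*

*Proof.* Sufficiency follows from Proposition 2. Conversely, suppose that a minimizing sequence satisfies $\operatorname{dist}(x_n,S)\ge\epsilon>0$. Let $q_n$ be the point at distance $\epsilon$ from $S$ on the segment joining $x_n$ to its projection onto $S$. By convexity $\{q_n\}$ is minimizing, so $r(q_n)\to0$.

If $S$ is compact, $\{q_n\}$ is bounded. If $S$ is affine, we make it bounded by translations parallel to $S$, which preserve $r$. Thus $\partial g$ is ill-posed, and Corollary 2(ii) applies. The last statement holds because a singleton is affine. □

**Corollary 4.** *Let $A$ be a bounded linear operator from $H$ to a Hilbert space, assume that $g(z)=\frac12\|Az-f\|^2$ has a minimizer, and let $\sigma\in(0,1)$. If $A$ has closed range, every $\sigma$-orbit converges strongly to a minimizer. Otherwise, every nonoptimal point starts a $\sigma$-orbit with $\|z^k\|\to\infty$.*

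*Proof.* Fix $s\in S$. Then $S=s+\ker A$ and $g=g^*+\varphi^2/2$, where $\varphi(z)=\|A(z-s)\|$ is convex.

Suppose the range is closed. Then there is $c>0$ with $\|\nabla\varphi\|\ge c$ outside $S$. If $z^{k+1}\notin S$, the vector $\nabla\varphi(z^{k+1})$ is a positive multiple of $v^k$, and (4) gives

$$\varphi(z^k)-\varphi(z^{k+1})\ge c\,\frac{1-\sigma}{1+\sigma}\,\|z^{k+1}-z^k\|.$$

If $z^{k+1}\in S$, then $v^k=0$ and so $z^{k+1}=z^k$. Thus the orbit has finite length. Its limit is a minimizer by Proposition 2.

If the range is not closed, there are unit vectors $q_n\perp\ker A$ with $Aq_n\to0$. So $g$ is not coercive and $\partial g$ is ill-posed. Apply Corollary 1 if $\ker A=\{0\}$, and Corollary 2(v) otherwise. □

**Remark 1.** The extragradient step prevents the errors from destroying strong convergence. Let $\{z^k\}$ satisfy (2)–(3), put $d^k=e^k/\lambda_k$, and let $x^{k+1}=P_k(x^k)$. With $w=(z^k-x^k)-(z^{k+1}-x^{k+1})$, monotonicity gives $\langle w,z^{k+1}+d^k-x^{k+1}\rangle\ge0$. Equivalently,

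$$\|z^{k+1}-x^{k+1}\|^2\le\|z^k-x^k\|^2+\|d^k\|^2-\|w-d^k\|^2.$$

For $x^k\equiv s\in S$ we have $w-d^k=z^k-\tilde z^k$, so (2) yields $\sum\|d^k\|^2<\infty$. Now restart the exact method at $x^m=z^m$, as is usual in asymptotic equivalence arguments [12]. Then $\|z^k-x^k\|^2\le\sum_{l\ge m}\|d^l\|^2$ for all $k\ge m$.

Hence $\{z^k\}$ converges strongly whenever (1) does so from every point and every initial index. This is the case for all even $g$ [3]. By Corollary 3, for an even $g$ with a unique minimizer, the guarantee survives the removal of (3) only if $g$ is Tikhonov well-posed.

**Remark 2.** Some restriction on $S$ is needed in our results. For Corollary 1, this is shown by Corollary 4 with an operator that has closed range and a nontrivial kernel.

For Theorem 2 and Corollary 3, let $\Pi_n$ be the projection of $\ell^2$ onto its first $n$ coordinates. Define $g(x)=\sum_n2^{-n}\max\{\|\Pi_nx\|-1,0\}$ if $\|x\|\le2$, and $g(x)=\infty$ otherwise. Then $S$ is the unit ball. The doubled coordinate vectors form a minimizing sequence, so $\partial g$ is ill-posed. However, $\langle v,x\rangle\ge\|v\|$ for all $v\in\partial g(x)$, and (4) gives

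$$\|z^k\|^2-\|z^{k+1}\|^2\ge2\lambda_k^{-1}\langle v^k-e^k,z^{k+1}\rangle\ge2(1-3\sigma)\|z^{k+1}-z^k\|.$$

So for $\sigma<1/3$, all $\sigma$-orbits converge strongly to minimizers.

We do not settle questions 1 and 2 for arbitrary $S$. In particular, when there are several minimizers and all minimizing sequences approach $S$, Corollary 3 does not decide whether the orbits themselves converge.
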